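# On the rigidity of explicit representations of σ-stable Poisson-Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which σ-stable Poisson-Kingman models, that is which Gibbs-type priors with $\sigma\in(0,1)$, can be described by formulae of bounded size. Suppose that each size-biased stick-breaking variable is obtained, given its predecessors, from Beta and Gamma random variables by algebraic operations, exponential tilting and conditioning, with a common bound on the complexity of the formula. Irrational powers are not among the admitted operations. We prove that either σ lies in a finite set of rational numbers depending only on the bound, or the tilting function is a finite linear combination of functions $t^{-\theta}(\log t)^j$, as it is for a finite mixture of two parameter Poisson-Dirichlet processes. Nothing is assumed about the distribution of the total mass. We also determine all the models whose predictive weights satisfy a linear recurrence with polynomial coefficients besides the Gibbs recursion. For irrational σ they are the models just described. For rational σ they are those whose tilting measure solves a linear differential equation with polynomial coefficients.

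**AMS subject classifications:** Primary 60G57, 62F15; secondary 60E07, 39A06.

**Keywords and phrases:** Bayesian nonparametrics, Gibbs-type prior, holonomic function, Mellin transform, predictive distribution, stick-breaking, two parameter Poisson-Dirichlet process.

## 1. Introduction

A discrete nonparametric prior is usually put to work through one of two descriptions. Conditional samplers use its stick-breaking representation

$$\tilde P=\sum_{k\ge1}V_k\prod_{j<k}(1-V_j)\,\delta_{Z_k},\tag{1}$$

and marginal samplers use its predictive distribution. See Ishwaran and James [11]. For the two parameter Poisson-Dirichlet process both are simple. The $V_k$'s are independent Beta random variables with parameter $(1-\sigma,\theta+k\sigma)$, and the predictive probabilities are ratios of linear functions.

This process belongs to the class of σ-stable Poisson-Kingman models of Pitman [22]. The class is indexed by σ and by a tilting function $h$, or more generally a tilting measure, and it comprises all the Gibbs-type priors with $\sigma\in(0,1)$. See Gnedin and Pitman [9] and De Blasi et al. [5]. For a general $h$ both descriptions involve integrals of the stable density. This is a recognized limitation of the class (Lijoi et al. [16]), and it has motivated approximations such as those of Arbel and Favaro [2].

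Several explicit results are known beyond the Poisson-Dirichlet case. For $\sigma=1/2$ see Aldous and Pitman [1] and Favaro et al. [6]. For $\sigma=u/v<1/2$, Favaro, Lomeli, Nipoti and Teh [7] wrote $V_k$, given its predecessors and the total mass, as $X/(X+Y)$. Here $Y$ is inverse Gamma, and $1/X$ is an exponentially tilted rational power of a product of $v-2$ Beta and Gamma random variables. Ho et al. [10] expressed the predictive weights through Meijer G-functions when σ is rational and $h$ is a G-function. These formulae need a rational σ, and they grow with its denominator. The authors of [7] asked for an extension to every σ. One might at least hope that some well chosen $h$ gives short formulae for every σ, as $h(t)\propto t^{-\theta}$ does.

We show that there is essentially no other such choice. Say that a model is of *Poisson-Dirichlet type* if

$$h(t)=\sum_{i=1}^Nc_i\,t^{-\theta_i}(\log t)^{j_i}\tag{2}$$

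for some complex $c_i,\theta_i$ and integers $j_i\ge0$. Suppose that the size-biased $V_k$'s, given their predecessors, are obtained from Beta and Gamma random variables by algebraic operations, tilting and conditioning, with complexity at most $D$. Theorem 2 states that the model is then of Poisson-Dirichlet type, unless σ is one of finitely many rational numbers determined by $D$. The constants in the formulae may depend in any way on $k$ and on the previous breaks. Thus, within this class of operations, both the rationality assumption in [7] and the growth with the denominator are unavoidable, and no tilting function other than (2) removes them.

Theorem 3 is a complete classification on the predictive side. The weights of a model satisfy a linear recurrence with polynomial coefficients, other than the one common to all Gibbs-type priors, if and only if (2) holds, or σ is rational and the tilting measure solves a linear differential equation with polynomial coefficients.

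The two parameter family has been characterized before by structural properties. These include independence of the size-biased $V_k$'s (Pitman [21]), their Markov property under mild conditions (Gil-Leyva et al. [8]), and quasi-conjugacy (Lijoi et al. [15]). Our hypothesis concerns only the length of the formulae. The closest earlier results are the constructions in [7] and [10], to which our theorems supply converses. The proof first recovers a differential equation for $h$ from the late breaks. A Mellin transform then confronts the shift $s\mapsto s+1$, which comes from that equation, with the shift $s\mapsto s+\sigma$, which comes from the stable law. The incompatibility of incommensurable shifts is a known theme in difference algebra; see Schäfke and Singer [23].

Section 2 collects what we need about the models. Section 3 contains the rigidity theorem for stick-breaking representations, and Section 4 the classification of recurrences. Section 5 discusses the scope of the results. The Appendix deals with holonomic functions.

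## 2. σ-stable Poisson-Kingman models

Fix $\sigma\in(0,1)$ and let $f$ be the density with Laplace transform $e^{-\lambda^\sigma}$. It is the density of the total mass $T$ of a σ-stable completely random measure with nonatomic base distribution. Let η be any measure on $(0,\infty)$ with $\int f\,d\eta=1$. The model $\tilde P_{\sigma,\eta}$ is obtained by normalizing the random measure, conditioning on $T=t$, and mixing over $t$ with distribution $f(t)\eta(dt)$. If $\eta(dt)=h(t)dt$, we call $h$ the tilting function.

**Example 1.** The choice $h(t)\propto t^{-\theta}$, with $\theta>-\sigma$, gives the two parameter Poisson-Dirichlet process. Finite mixtures over θ are of the form (2). That form also allows signed and complex combinations and derivatives in θ, provided that $hf$ is a probability density.

**Example 2.** The choice $h(t)=\exp(b-b^{1/\sigma}t)$, with $b>0$, gives the normalized generalized Gamma process. The choice $\eta=\delta_t/f(t)$ gives the model conditioned on $T=t$, which is the one represented in [7]. Neither is of Poisson-Dirichlet type.

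Throughout, the atoms in (1) are in size-biased order, and $(x)_j=x(x+1)\cdots(x+j-1)$. Both descriptions of the model are governed by the functions

$$\Phi_k(r)=\int t^{-k\sigma}f(rt)\,\eta(dt),\qquad k\ge0.$$

The following statement is due to Perman et al. [19] and Pitman [22]. In this form it follows by integrating out $T$ in [7, Theorem 1] and [10, Equation (1.2)].

**Theorem 1.** *Given $V_1,\dots,V_{k-1}$ with $\prod_{j<k}(1-V_j)=r$, the random variable $V_k$ has density*

$$q_k(x\,|\,r)=\frac{\sigma(rx)^{-\sigma}\,\Phi_k(r(1-x))}{\Gamma(1-\sigma)\,\Phi_{k-1}(r)},\qquad 0<x<1.\tag{3}$$

*A sample of size $n$ from $\tilde P_{\sigma,\eta}$ induces a given partition with block sizes $n_1,\dots,n_k$ with probability $w_{n,k}\prod_i(1-\sigma)_{n_i-1}$, where*

$$w_{n,k}=\frac{\sigma^k}{\Gamma(n-k\sigma)}\int_0^1(1-r)^{n-k\sigma-1}\Phi_k(r)\,dr,\qquad 1\le k\le n.\tag{4}$$

In (3) it is understood that $r=1$ if $k=1$, and $0<r<1$ otherwise. The predictive probability of a new value is $w_{n+1,k+1}/w_{n,k}$, and the weights obey the Gibbs recursion

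$$w_{n+1,k+1}=w_{n,k}-(n-k\sigma)\,w_{n+1,k}.\tag{5}$$

We use three classical properties of $f$, for which see Zolotarev [25] and Kanter [13]. Put $\beta=\sigma/(1-\sigma)$. First,

$$g(s):=\int_0^\infty x^{-s}f(x)\,dx=\frac{\Gamma(1+s/\sigma)}{\Gamma(1+s)},\qquad \operatorname{Re}s>-\sigma.\tag{6}$$

Second, there is a continuous increasing function $K$ on $(0,\pi)$, with $K_0:=K(0+)=(1-\sigma)\sigma^\beta$, such that

$$f(x)=\frac{\beta}{\pi}\,x^{-1-\beta}\int_0^\pi K(\omega)\,e^{-K(\omega)x^{-\beta}}d\omega.\tag{7}$$

Equivalently, if $S$ has density $f$, then $S^{-\beta}\stackrel d=E/K(U)$, where $E$ is standard exponential and $U$ is an independent uniform variable on $(0,\pi)$. Third,

$$c\,x^{-1-\sigma}e^{-Cx^{-\beta}}\le f(x)\le C\,x^{-1-\sigma}e^{-cx^{-\beta}},\qquad x>0.\tag{8}$$

Here and below $c$ and $C$ are positive constants that may change from line to line. We write $\Theta=x\,d/dx$ for the Euler operator in the variable at hand.

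**Lemma 1.** *Let $\int f(\rho t)\eta(dt)<\infty$, as is the case for $\rho=1$, and let $a\ge0$. Then $r\mapsto\int t^{-a}f(rt)\eta(dt)$ is analytic on $(0,\rho)$. It can be differentiated under the integral sign any number of times, and the resulting integrals converge absolutely.*

*Proof.* If $z$ is in a small complex neighbourhood of $r\in(0,\rho)$, then $\operatorname{Re}z^{-\beta}\ge\rho^{-\beta}+\varepsilon$ for some $\varepsilon>0$. By (7),

$$t^{-a}|f(zt)|\le|\rho/z|^{1+\beta}\,t^{-a}e^{-\varepsilon K_0t^{-\beta}}f(\rho t)\le Cf(\rho t).$$

Dominated convergence and Cauchy's estimates give the result. □

## 3. Rigidity of Beta-Gamma stick-breaking representations

To ask when (3) is the density of an explicit transformation of Beta and Gamma random variables, we must say which transformations are allowed.

**Definition 1.** A distribution on $\mathbb R$ is a *Beta-Gamma law of complexity at most $D$* if it is the conditional distribution of $\tau(G)$ given $G\in A$, where:

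- $G$ is a vector of $m\le D$ independent Gamma random variables with arbitrary parameters, and $\mathbb P[G\in A]>0$;
- the set $\{(x,y)\in\mathbb R\times\mathbb R^m: y\in A,\ \tau(y)\le x\}$ is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$, with arbitrary real coefficients.

By the Tarski-Seidenberg theorem, any fixed formula made of arithmetic operations, rational powers and comparisons has a complexity bounded independently of the real constants in it. Beta random variables are covered, being of the form $G_1/(G_1+G_2)$. Exponential tilting is covered as well, because tilting $X\ge0$ by $e^{-\lambda X}$, with $\lambda>0$, amounts to conditioning on $E>\lambda X$ for an independent exponential $E$. Hence the representation in [6], and those in [7] for each fixed σ, have bounded complexity.

We also need a measure of size for differential equations.

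**Definition 2.** A function or measure $y$ on an open interval $I\subseteq(0,\infty)$ is *holonomic of size at most $D$* if $Ly=0$ on $I$, in the sense of distributions, for some nonzero operator

$$L=\sum_{j=0}^Dx^jP_j(\Theta),\qquad P_j\text{ a complex polynomial of degree at most }D.\tag{9}$$

Every linear differential equation with polynomial coefficients takes this form after multiplication by a power of $x$. For η the interval is always $(0,\infty)$. The measures in Example 2 have size 1. The elementary rules for sizes are listed in the Appendix.

**Theorem 2.** *For every $D\ge1$ there is a finite set $\Sigma_D$ of rational numbers with the following property. Let $\sigma\in(0,1)\setminus\Sigma_D$ and let η be arbitrary. Call an index $k\ge1$ regular if, for at least one $r$, $q_k(\cdot\,|\,r)$ is the density of a Beta-Gamma law of complexity at most $D$. Suppose that either*

*(a) infinitely many indices are regular, or*

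*(b) some index is regular and η is holonomic of size at most $D$.*

*Then $\tilde P_{\sigma,\eta}$ is of Poisson-Dirichlet type.*

The proof rests on two propositions. The first shows that η inherits any bound on the size of the late breaks.

**Proposition 1.** *If $\Phi_k$ is holonomic of size at most $D$ on $(0,1)$ for infinitely many $k$, then η is holonomic of size at most $D$.*

*Proof.* Let $S_k$ have density proportional to $x^{-k\sigma}f(x)$, and put $c_k=\sigma k^{-1/\beta}$. Tilting the identity $S^{-\beta}\stackrel d=E/K(U)$ by $S^{-k\sigma}$ gives

$$\Big(\frac{c_k}{S_k}\Big)^\beta\stackrel d=\frac{G_k}{k(1-\sigma)}\cdot\frac{K_0}{K(U_k)},$$

where $G_k$ is Gamma with shape $1+k(1-\sigma)$ and unit scale, and $U_k$ has density proportional to $K^{-k(1-\sigma)}$. Both factors tend to 1 in probability, so $c_k/S_k\to1$ in probability. The second factor is at most 1, whence

$$\limsup_k\mathbb E\,e^{\lambda(c_k/S_k)^\beta}\le e^\lambda\quad\text{for every }\lambda>0.$$

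Moreover, by (6), $\mathbb E\,S_k^\sigma=g((k-1)\sigma)/g(k\sigma)\sim c_k^\sigma$.

Let φ be a test function on $(0,\infty)$. For large $k$, Markov's inequality bounds $|\mathbb E\,\varphi(tc_k/S_k)|$ by $Ct^{-\sigma}$ when $t\ge1$. When $t\le1$ it gives the bound $Ce^{-\lambda t^{-\beta}}$, for any prescribed λ. By (8), therefore, $|\mathbb E\,\varphi(tc_k/S_k)|\le Ctf(t)$ for all $t$ and all large $k$. Dominated convergence yields

$$\int\mathbb E\,\varphi(tc_k/S_k)\,t^{-1}\eta(dt)\longrightarrow\int\varphi(t)\,t^{-1}\eta(dt).\tag{10}$$

After a change of variable, the left side of (10) is $\int\varphi(x)y_k(x)dx$, where $y_k$ is a constant multiple of $x^{k\sigma-2}\Phi_k(c_k/x)$. For infinitely many $k$ the function $y_k$ has size at most $D$ on $(c_k,\infty)$. So $\int(L_k\varphi)\,y_k\,dx=0$ for all test functions on that interval, with $L_k$ of the form (9). Normalize the coefficient vector of $L_k$ to have norm one, and extract a subsequence along which $L_k\to L\ne0$. Since $c_k\to0$, (10) gives $\int(L\varphi)\,t^{-1}d\eta=0$ for every test function on $(0,\infty)$. Thus $t^{-1}\eta$, and with it η, has size at most $D$. □

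The second proposition is the core of the argument.

**Proposition 2.** *Suppose that η is holonomic of size at most $D$, and that so is $\Phi_k$ on $(0,1)$ for one $k\ge1$. Then either the model is of Poisson-Dirichlet type, or $\sigma=u/v$ for coprime integers with $v\le(D+2)^5$.*

*Proof. Step 1: growth at the origin.* Near 0 the equation for η has no singular point, so η has a smooth density $h$ there. Let $N(x)=\eta([1/x,1])$. For large $x$ we have $\Theta N=x^{-1}h(1/x)$, so $N$ has size at most $D+1$.

Suppose that $N$ is not of polynomial growth. By Lemma A.1 it has an order $p>0$, meaning that $0<\limsup x^{-p}\log N(x)<\infty$. By (8), for $r,x\ge1$ and $l\ge0$,

$$\Phi_l(r)\ge c\,r^{-1-\sigma}N(x)\,e^{-C(x/r)^\beta}.\tag{11}$$

As $\Phi_0(1)=1$, it follows that $p\le\beta$.

Assume that $p<\beta$, and define $p'$ by $1/p'=1/p-1/\beta$. Splitting $(0,1]$ into dyadic intervals and using (8), we get for fixed $l$ and all $r\ge1$

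$$\Phi_l(r)\le C+C\sum_{j\ge0}\exp\{C2^{jp}-c(2^j/r)^\beta\}\le e^{Cr^{p'}}.\tag{12}$$

For the last inequality, note that the exponent is below $-2^{jp}$ once $2^j$ exceeds a large multiple of $r^{p'/p}$. By Lemma 1, $\Phi_k$ is analytic on $(0,\infty)$, so it satisfies its differential equation on the whole half-line.

Take $x_j\to\infty$ with $\log N(x_j)\ge cx_j^p$, and put $r_j=Mx_j^{p/p'}$ with $M$ a large constant. Then $(x_j/r_j)^\beta=M^{-\beta}x_j^p$, and (11) gives $\log\Phi_k(r_j)\ge c\,r_j^{p'}$ for large $j$. Hence $\Phi_k$ has order $p'$.

By Lemma A.1, $p$ and $p'$ are fractions with numerator at most $(D+1)^2$ and denominator at most $D+1$. Now $1/\sigma=1+1/\beta$ equals $1+1/p$ if $p=\beta$, and $1+1/p-1/p'$ otherwise. In both cases $1/\sigma=v/u$ with $u\le(D+1)^4$ and $v/u\le D+2$, so the second alternative holds.

From now on we may assume that $N$ has polynomial growth. Then every $\Phi_l$ is finite on $(0,\infty)$, and again $\Phi_k$ satisfies its equation there.

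*Step 2: Mellin transforms.* The Mellin integral of η may converge nowhere, so we split it, as in Bleistein and Handelsman [4]. For a measure μ that integrates some power of $\min(t,1/t)$, set

$$M_0\mu(s)=\int_{(0,1)}t^s\mu(dt),\qquad M_\infty\mu(s)=\int_{[1,\infty)}t^s\mu(dt).$$

These are bounded holomorphic functions on a right and a left half-plane, respectively. If both extend meromorphically to $\mathbb C$, put $M\mu=M_0\mu+M_\infty\mu$. This transform is linear in μ. If the ordinary integral $\int t^s d\mu$ converges in an open vertical strip and extends meromorphically, then $M\mu$ exists and equals that extension, since each half is the whole minus the other half.

Suppose that $\int L\varphi\,d\mu=0$ for all test functions, with $L$ as in (9). The distribution $\varphi\mapsto\int_{(0,1)}L\varphi\,d\mu$ is supported at 1, so it is a finite combination of derivatives of φ at 1. Take $\varphi(t)=t^s$, with the cutoff described in the Appendix. We obtain, for a polynomial $Q$ and in the respective half-planes,

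$$\sum_jP_j(s)\,M_0\mu(s+j)=Q(s),\qquad\sum_jP_j(s)\,M_\infty\mu(s+j)=-Q(s).$$

These identities continue both halves meromorphically. They also show that, in any right half-plane, $M_0\mu$ has finitely many poles and grows at most polynomially. Adding them gives

$$\sum_{j=0}^DP_j(s)\,M\mu(s+j)=0.\tag{13}$$

This applies to η, because $\int_{[1,\infty)}t^{-1-\sigma}d\eta<\infty$ by (8).

Next write $\Phi_k$ as the sum of the contributions of $t<1$ and of $t\ge1$. By (6), $\int_0^\infty r^{-s}f(rt)dr=t^{s-1}g(s)$. So the integrals of the two contributions against $r^{-s}dr$ are

$$g(s)\,M_0\eta(s-1-k\sigma)\quad\text{and}\quad g(s)\,M_\infty\eta(s-1-k\sigma).$$

The first converges for large $\operatorname{Re}s$. The second converges for $-\sigma<\operatorname{Re}s<0$, because $k\ge1$. Consequently the measure $\Phi_k(r)dr$ has a transform, and the functions $X(s)=M\eta(s-1-k\sigma)$ and $Y(s)=M\Phi_k(-s)$ satisfy

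$$Y(s)=\frac{\Gamma(1+s/\sigma)}{\Gamma(1+s)}\,X(s).\tag{14}$$

By (13), each of $X$ and $Y$ satisfies a nonzero linear recurrence of step 1 and order at most $D$, with polynomial coefficients of degree at most $D$.

*Step 3: the case $X\equiv0$.* Here $M_0\eta=-M_\infty\eta$. This function is bounded on a left half-plane, and it has finitely many poles and polynomial growth on every right half-plane. It is therefore rational. It tends to 0 as $s\to+\infty$, so partial fractions give $M_0\eta(s)=\int_0^1t^sh(t)dt$ for some $h$ of the form (2). For such an $h$, direct integration shows that $\int_1^\infty t^sh(t)dt$ is the negative of the same rational function, so it equals $M_\infty\eta(s)$. By uniqueness of Mellin transforms, $\eta(dt)=h(t)dt$.

*Step 4: the case $X\not\equiv0$.* The integer shifts of $X$ span a space of dimension at most $D$ over $\mathbb C(s)$, and so do those of $Y$. Put $z=1+s/\sigma$. By (14), the functions

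$$\gamma_j=\Gamma(z+j/\sigma)=\Gamma(1+s+j)\,\frac{Y(s+j)}{X(s+j)},\qquad j=0,\dots,2D+1,$$

lie in a field of transcendence degree at most $2D+1$ over $\mathbb C(s)=\mathbb C(z)$. They are thus algebraically dependent.

We apply the standard argument for hypergeometric terms (Petkovšek et al. [20]). Take a shortest relation $\sum_ec_e(z)\gamma^e=0$ among distinct monomials $\gamma^e=\prod_j\gamma_j^{e_j}$, with nonzero rational coefficients and $c_{e^0}=1$ for some $e^0$. The shift $z\mapsto z+1$ multiplies $\gamma^e$ by $\prod_j(z+j/\sigma)^{e_j}$. By minimality, the shifted relation is proportional to the original one. Hence, for any other exponent $e$ in the relation,

$$\frac{c_e(z+1)}{c_e(z)}=\prod_j(z+j/\sigma)^{e^0_j-e_j}.$$

On the left, the orders of the zeros and poles sum to zero over each class modulo 1. Since $e\neq e^0$, two of the numbers $j/\sigma$ must be congruent modulo 1. Therefore $\sigma=u/v$ with $u\le2D+1$.

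It remains to bound $v/u$. Choose $s>0$ such that $X(s)\ne0$, and such that $s+\mathbb Z$ avoids the poles of $X$ and $Y$ and the zeros of the nonzero coefficients of both recurrences. Only countably many $s$ are excluded. Solving the recurrence for $Y$ forwards and that for $X$ backwards gives, for $n\ge1$,

$$|Y(s+n)|\le C^nn!^D,\qquad|X(s)|\le C^nn!^D\max_{0\le j<D}|X(s+n+j)|.$$

By Stirling's formula, $g(s+n)\ge c^nn!^{1/\sigma-1}$. Then (14) yields $|X(s)|\le C^nn!^{2D+1-1/\sigma}$ for all $n\ge1$, which forces $1/\sigma\le2D+1$. Thus $v\le(2D+1)^2\le(D+2)^5$. □

*Proof of Theorem 2.* Let $k$ be regular. By Lemma A.2, the distribution function of $q_k(\cdot\,|\,r)$ is holonomic on $(0,1)$, with size bounded in terms of $D$. Differentiate it, multiply by $x^\sigma$, reflect and rescale. By (3), $\Phi_k$ has size at most $D'$ on $(0,r)$, where $D'\ge D$ depends only on $D$. By Lemma 1 the same equation holds on $(0,1)$.

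In case (a), Proposition 1 shows that η has size at most $D'$. In case (b) this holds by assumption. Proposition 2 now gives the result, with $\Sigma_D$ the set of fractions in $(0,1)$ whose denominator is at most $(D'+2)^5$. □

Case (b) applies to the models of Example 2.

**Corollary 1.** *Consider the normalized generalized Gamma process, or the model conditioned on $T=t$. If σ is irrational, no $q_k(\cdot\,|\,r)$ is the density of a Beta-Gamma law. If $\sigma=u/v$ in lowest terms, the complexity needed to represent $q_k(\cdot\,|\,r)$ tends to infinity with $v$, uniformly in $u,b,t,k$ and $r$.*

Both alternatives in Theorem 2 occur. For a finite mixture of two parameter Poisson-Dirichlet processes, (3) is a mixture of a fixed number of Beta densities, whatever σ is. On the other hand, every rational $\sigma=u/v$ must belong to $\Sigma_D$ for large $D$. Indeed, for the normalized generalized Gamma process, $\Phi_k(r)\propto r^{k\sigma-1}\mathbb E\exp(-b^{1/\sigma}S_k/r)$. So (3) is the density of

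$$B\quad\text{given}\quad r(1-B)E>b^{1/\sigma}S_k,$$

where $B$ is Beta with parameter $(1-\sigma,k\sigma)$, $E$ is standard exponential, and $B,E,S_k$ are independent. It is classical that $S_0^{-u}$ is a constant times a product of $v-1$ independent Beta and Gamma random variables [10, Section 3]. Passing to $S_k$ only adds $k/v$ to the first parameter of each factor, so the complexity is bounded in $k$ and $r$.

## 4. Recursive evaluation of $(w_{n,k})_{1\le k\le n}$

The recursion (5) expresses every weight through the column $(w_{n,1})_{n\ge1}$, but it does not produce that column. We now determine when a further linear recurrence is available.

Consider a finite relation $\sum_{0\le j\le i}c_{ij}(n,k)\,w_{n+i,k+j}=0$ with polynomial coefficients. Repeated use of (5) removes the shifts in $k$. Either every coefficient then cancels, and the relation was a formal consequence of (5), or one obtains a relation as in (iii) below.

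**Theorem 3.** *For any $\sigma\in(0,1)$ and any η, the following are equivalent.*

*(i) The densities $q_k(\cdot\,|\,r)$ are holonomic on $(0,1)$, with size bounded in $k$ and $r$.*

*(ii) There is $D$ such that, for every $k$, the sequence $(w_{n,k})_{n\ge k}$ satisfies a nonzero linear recurrence of order at most $D$ whose coefficients are polynomials in $n$ of degree at most $D$.*

*(iii) There are polynomials $a_0,\dots,a_d$ in two variables, not all zero, such that $\sum_ja_j(n,k)\,w_{n+j,k}=0$ for all $1\le k\le n$.*

*(iv) The model is of Poisson-Dirichlet type, or σ is rational and η is holonomic.*

*Moreover, if (ii) holds with a given $D$ and the model is not of Poisson-Dirichlet type, the denominator of σ is at most $(4D+2)^5$.*

*Proof.* We first show that each of (i), (ii) and (iii) implies (iv). By Propositions 1 and 2 it suffices to bound the size of $\Phi_k$ for infinitely many $k$. Under (i), this follows from (3) and Lemma 1.

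Condition (iii) gives the recurrences in (ii) for all but finitely many $k$. So fix $k$ and suppose that $\sum_{j\le D}a_j(n)w_{n+j,k}=0$ for $n\ge k$, with $\deg a_j\le D$. Put

$$y(x)=x^{-k\sigma-1}\Phi_k(1-x),\qquad L=\sum_{j=0}^Dx^j\,a_j(\Theta)\,(\Theta+j-k\sigma)_{D-j}.$$

Multiplying the recurrence by $\Gamma(n+D-k\sigma)$ and using (4), we get $\int_0^1L(x^n)\,y\,dx=0$ for all $n\ge k$. Given a test function φ on $(0,1)$, approximate $x^{-k}\varphi$ by polynomials in $C^{2D}[0,1]$. Since $x^ky$ is integrable, $\int(L\varphi)\,y\,dx=0$. Thus $y$ has size at most $2D$, and $\Phi_k$ has size at most $4D$. This proves (iv) and the final assertion.

Now assume (iv). We claim that the $\Phi_k$ have bounded size, and that

$$\sum_{j=0}^JQ_j(\Theta,k)\,\big(r^j\Phi_k\big)=0\quad\text{on }(0,1),\ \text{for all }k\ge1,\tag{15}$$

for some polynomials $Q_j$, not all zero. For integers $l,m$ with $l+m\ge0$, define

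$$\Psi_{l,m}(k,r)=\int(rt)^{-l}f(rt)\,t^{-m-k\sigma}\eta(dt),\qquad0<r<1.$$

Then $\Psi_{-j,j}=r^j\Phi_k$. We regard these functions of $(k,r)$ as elements of a module over the integral domain $\mathbb C[\Theta,k]$, with Θ acting on $r$.

In both cases of (iv), η is holonomic. After multiplying the test functions by a power of $t$, its equation reads

$$\int\sum_{i=0}^qt^{-i}P_i(\Theta)\varphi\,d\eta=0,\qquad P_0\ne0.$$

By Lemma 1 and a cutoff, we may take for φ the integrand of $\Psi_{l,m}$. On this function $t\partial_t$ acts as $r\partial_r-m-k\sigma$, and so

$$\sum_{i=0}^qP_i(\Theta-m-k\sigma)\,\Psi_{l,m+i}=0.\tag{16}$$

If $q=0$, then (16) with $l=m=0$ is already the claim. This covers the Poisson-Dirichlet type, because (2) is annihilated by a nonzero polynomial in Θ.

Let then $\sigma=u/v$ and $q\ge1$. By (6), $(1+s/\sigma)_v\,g(s)=(1+s)_u\,g(s+u)$. Inverting the Mellin transform gives

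$$A(\Theta)f=B(\Theta)(x^{-u}f),\qquad A(z)=\big(1+(z+1)/\sigma\big)_v,\quad B(z)=(z+2)_u.$$

Therefore

$$A(\Theta+l)\,\Psi_{l,m}=B(\Theta+l)\,\Psi_{l+u,m}.\tag{17}$$

Put $J=uq$ and let $0\le j\le J$. Starting from $\Psi_{-j,j}$, raise the second index by (16) and then the first by (17). The constraint $l+m\ge0$ is preserved. We find that a nonzero scalar multiple of $\Psi_{-j,j}$ lies in the submodule generated by the $J$ elements $\Psi_{l,m}$ with $0\le l<u$ and $J\le m<J+q$. Any $J+1$ elements of that submodule are linearly dependent, which proves (15).

The operator in (15) is nonzero for all but finitely many $k$. For each remaining $k$, the same argument over $\mathbb C[\Theta]$ gives a nonzero operator. This proves the claim, and (i) follows from (3).

Finally, let $\int(L\varphi)\Phi_k\,dr=0$ for all test functions on $(0,1)$, with $L$ as in (9). We have

$$L(1-r)^z=\sum_{j=0}^{2D}c_j(z)(1-r)^{z-D+j},$$

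where the $c_j$ are polynomials of degree at most $D$. They are not all zero, since the kernel of $L$ is finite dimensional.

For $n\ge k$ take $z=n+D-k\sigma-1$, and cut $(1-r)^z$ off smoothly at distance ε from both endpoints. The image under $L$ is $O((1-r)^{z-D})$ uniformly in ε, and this bound is integrable against $\Phi_k$ by (4). Letting $\varepsilon\to0$ we obtain

$$\sum_{j=0}^{2D}c_j(n+D-k\sigma-1)\,(n-k\sigma)_j\,w_{n+j,k}=0.$$

This is (ii). If $L$ is the adjoint of the operator in (15), the coefficients are also polynomials in $k$, which is (iii). □

For the models of Example 2, with $\sigma=u/v$, the recurrences can be written down directly. Conditionally on $T=t$, formula (4) gives $w_{n+u,k+v}=\sigma^vt^{-u}w_{n,k}$ whenever both sides are defined. For the normalized generalized Gamma process, put $\lambda=b^{1/\sigma}$. By [22] and Lijoi et al. [14],

$$w_{n,k}=\frac{e^b\sigma^k}{\Gamma(n)}\int_0^\infty x^{n-1}(\lambda+x)^{k\sigma-n}e^{-(\lambda+x)^\sigma}dx,$$

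and the binomial theorem gives

$$\sum_{j=0}^u(-1)^j\binom uj(n)_j\,w_{n+j,k+v}=(\sigma b)^v\,w_{n,k},\qquad n\ge k+v.$$

Replace $n$ by $n+v$ and eliminate the shift in $k$ by (5). The result is a recurrence of order $u+v$ with leading coefficient $\pm(n+v)_u\prod_{i=0}^{v-1}(n+u+v-1-(k+i)\sigma)$, which does not vanish for $n\ge k$. In exact arithmetic the predictive scheme can thus be run indefinitely with $u+v$ stored weights. By Theorem 3, the dependence of such recurrences on the denominator cannot be removed.

## 5. Discussion

Theorems 2 and 3 give a precise sense in which the tractability of the two parameter Poisson-Dirichlet process is exceptional among Gibbs-type priors. Take any family of models indexed by infinitely many values of σ, with tilting measures that may depend on σ. Suppose that one Beta-Gamma formula describes their size-biased breaks, or that linear recurrences of bounded order and degree describe their weights. Then all but finitely many members of the family are of Poisson-Dirichlet type. This matters whenever σ is estimated or given a prior, since the formulae are then needed on a whole range of values.

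The scope of the results is limited in three ways.

- Definition 1 excludes transcendental operations. The representation of the normalized generalized Gamma process by James [12] holds for every σ and uses the power $1/\sigma$. Corollary 1 shows that some operation outside Definition 1 is necessary there.
- Theorem 2 gives a necessary condition. We have not determined which of the models in Theorem 3(iv) have a Beta-Gamma representation.
- Theorem 3 concerns linear recurrences. We do not know whether a nonlinear algebraic recurrence can hold, at an irrational σ, for a model that is not of Poisson-Dirichlet type.

We have also made no attempt to optimize the exponent 5 in the bounds on the denominator.

## Appendix

The adjoint of $x^jP(\Theta)$ is $x^jP(-\Theta-1-j)$. Hence a measure μ has size at most $D$ if and only if $\int L\varphi\,d\mu=0$ for all test functions φ, for some nonzero $L$ of the form (9). On $(0,\infty)$ such an identity extends to any smooth φ for which the functions $x^j\Theta^i\varphi$ are μ-integrable, where $x^j$ runs over the powers occurring in $L$ and $i\le D$. To see this, multiply φ by $\chi(n^{-1}\log x)$, with χ a test function equal to 1 near 0, and let $n\to\infty$.

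Size is unchanged under multiplication by $x^a$ and under the substitutions $x\mapsto cx$ and $x\mapsto1/x$. An operator (9) can be written as $\sum_{i\le D}b_i(x)(d/dx)^i$ with $\deg b_i\le D+i$. It follows that the reflection $x\mapsto1-x$ at most doubles the size. If $y$ has size at most $D$, the size of $y'$ is bounded in terms of $D$: when $b_0\ne0$, divide the equation by $b_0$, differentiate, and clear denominators.

**Lemma A.1.** *Let $y$ be holonomic of size at most $D$ near $+\infty$. Either $y$ has polynomial growth, or $0<\limsup_{x\to\infty}x^{-p}\log|y(x)|<\infty$ for some $p=a/m$, with integers $1\le m\le D$ and $1\le a\le D^2$.*

*Proof.* We use the classical asymptotic theorem for linear differential equations (Wasow [24, Theorem 19.1]). There is a basis of solutions asymptotic, as $x\to+\infty$, to a basis of formal solutions $e^{Q(x)}x^\rho\sum_l(\log x)^l\hat y_l$. Here the sum is finite, the $\hat y_l$ are formal power series in $x^{-1/M}$, and $Q$ is a polynomial in $x^{1/M}$ without constant term. There are at most $D$ polynomials $Q$, and they are permuted by $x^{1/M}\mapsto e^{2\pi i/M}x^{1/M}$. So each of them is a polynomial in $x^{1/m}$ for some $m\le D$.

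Collecting the dominant terms of a nonzero solution gives

$$y(x)=e^{R(x)}x^\kappa(\log x)^l\Big(\sum_jc_je^{i\omega_j(x)}+o(1)\Big).$$

Here $R$ is the real part of some $Q$, κ is real, the $c_j$ are nonzero, and the $\omega_j$ are distinct real combinations of $\log x$ and positive powers of $x$. The finite sum does not tend to zero, because its mean square with respect to $dx/x$ is $\sum_j|c_j|^2$. If $R$ is bounded above, $y$ has polynomial growth. Otherwise the stated limit superior is positive and finite, with $p$ the degree of $R$ in $x$.

Finally, the equation is equivalent to a system $\Theta\mathbf y=O(x^D)\mathbf y$. Gronwall's inequality gives $|y|\le e^{Cx^D}$ for large $x$, and hence $p\le D$. □

The last lemma is a form of the principle that integration preserves holonomicity; compare Oaku [18]. We include a proof because we need a bound that is uniform in all the parameters. The counting argument is that of Lipshitz [17], and the auxiliary power is due to Bernstein [3].

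**Lemma A.2.** *The distribution function of a Beta-Gamma law of complexity at most $D$ satisfies on $\mathbb R$, in the sense of distributions, a nonzero linear differential equation with polynomial coefficients, whose order and degree are bounded in terms of $D$ only.*

*Proof.* We may assume that the Gamma random variables have unit scale, with shapes $a_1,\dots,a_m$. Let $\mathcal B$ be the set in Definition 1, intersected with $\{y_1>0,\dots,y_m>0\}$. Let Δ be the product of $y_1\cdots y_m$ and of the nonzero polynomials in that definition. Its degree $d$ is at most $D^2+D$. For $\operatorname{Re}z>0$ put

$$F_z(x,y)=\mathbf 1_{\mathcal B}(x,y)\,|\Delta(x,y)|^z\prod_jy_j^{a_j-1}e^{-y_j}.$$

Off the set $\{\Delta=0\}$ the indicator is locally constant. There, induction on the number of derivatives shows that, for $l+i+|\gamma|\le n$,

$$x^l\partial_x^i\partial_y^\gamma F_z=F_z\,Q/\Delta^n,$$

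where $Q$ is a polynomial in $(x,y,z)$ of degree at most $n(d+1)$ in $(x,y)$. There are $\binom{n+m+2}{m+2}$ such operators. The polynomials $Q$ lie in a space of dimension $\binom{n(d+1)+m+1}{m+1}$ over $\mathbb R(z)$. The first number exceeds the second for some $n$ depending only on $D$. Hence

$$\sum_\gamma L_\gamma(z,x,\partial_x)\,\partial_y^\gamma F_z=0\tag{A.1}$$

off $\{\Delta=0\}$, where the $L_\gamma$ are polynomial in $z$, have order and degree in $x$ at most $n$, and are not all zero.

Let $\operatorname{Re}z\ge n+3$. Since $|\Delta|\prod_j y_j^{a_j-1}$ is locally bounded, the derivatives of $F_z$ of order at most $n$ are locally $O(\Delta^2)$. So $F_z$ is of class $C^n$, and (A.1) holds everywhere. These derivatives also decay exponentially in $y$, locally uniformly in $x$.

Choose γ minimal for the coordinatewise order among the multi-indices with $L_\gamma\neq0$. Multiply (A.1) by $y^\gamma\varphi(x)$, with φ a test function, and integrate by parts. All the other terms vanish, leaving

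$$\iint F_z(x,y)\,(L_\gamma^*\varphi)(z,x)\,dy\,dx=0.$$

The left side is holomorphic for $\operatorname{Re}z>0$, so the identity holds throughout that half-plane. Divide $L_\gamma$ by the largest power of $z$ that divides it, and let $z\downarrow0$. The limiting operator is nonzero. It annihilates $\int\mathbf 1_{\mathcal B}\prod_j y_j^{a_j-1}e^{-y_j}dy$, which is a positive multiple of the distribution function. □
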